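# Evaluation Budgets for Systems of Variational Inequalities and Nonexpansive Mappings with Unequal Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Al-Mazrooei, Abdou, and Latif solve a general system of variational inequalities together with countably many side problems, each described by a nonexpansive mapping. We ask how often each mapping must be evaluated when each has its own tolerance. Let $T_0,\dots,T_m$ be nonexpansive self-mappings of a closed convex set in a uniformly convex space with modulus $\delta$, and suppose that they have a common fixed point within distance one of the initial point. A hybrid Mann iteration reaches residuals $\varepsilon_0\le\dots\le\varepsilon_m\le2$ with at most $8\varepsilon_1/(\varepsilon_0\delta(\varepsilon_1))$ evaluations of $T_0$ and $2/\delta(\varepsilon_k)$ evaluations of every other $T_k$, whatever the value of $m$. For tolerances at most $1/80$, all these bounds are optimal, even for randomized methods, in every uniformly convex space $\ell_q(Y)$ or $L_q([0,1];Y)$ and in every infinite-dimensional 2-uniformly convex space. Optimality is up to constant factors inside and outside $\delta$. For countable families in $\ell_p$ or $L_p[0,1]$, $1<p<\infty$, we determine exactly which polynomial residual rates can hold simultaneously, and we attain them with a strongly convergent iteration.

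## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. A mapping $T:C\to C$ is *nonexpansive* if its Lipschitz constant is at most one, and a *contraction* if this constant is less than one. We call $\|x-Tx\|$ the *residual* of $T$ at $x$. The modulus of convexity of $X$ is

$$\delta_X(t)=\inf\{1-\|u\|:\ \|u+v\|\le1,\ \|u-v\|\le1,\ \|v\|\ge t/2\},\tag{1}$$

with $\delta_X(t)=\infty$ for $t>2$. The space $X$ is said to be

(i) *uniformly convex* if $\delta_X(t)>0$ for all $t>0$;

(ii) *$r$-uniformly convex*, where $r\ge2$, if $\delta_X(t)\ge ct^r$ for some $c>0$ and all $t>0$.

Suppose that $X$ is smooth, with normalized duality mapping $J$, and that $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$. Given $B_1,B_2:C\to X$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) asks for $x^*,y^*\in C$ with

$$\langle\mu_1B_1y^*+x^*-y^*,J(x-x^*)\rangle\ge0,\qquad \langle\mu_2B_2x^*+y^*-x^*,J(x-y^*)\rangle\ge0,\qquad\forall x\in C.\tag{2}$$

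The first components of its solutions are the fixed points of $G=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2)$. Similarly, for an accretive $A_i:C\to X$, the solution set $\mathrm{VI}(C,A_i)$ of the associated variational inequality is the fixed point set of $G_i=\Pi_C(I-\lambda_iA_i)$.

Ceng et al. [1] added nonexpansive mappings $S_0,S_1,\dots$ and looked for a point of

$$F=\operatorname{Fix}(G)\cap\bigcap_{i\ge0}\mathrm{VI}(C,A_i)\cap\bigcap_{i\ge0}\operatorname{Fix}(S_i).\tag{3}$$

One of their results can be summarized as follows.

**Theorem 1** (see [1, Theorem 31]). *Let $X$ be uniformly convex and 2-uniformly smooth, let $A_i,B_1,B_2$ be inverse strongly accretive with sufficiently small steps $\lambda_i,\mu_1,\mu_2$, and let $F\ne\emptyset$. Let $f:C\to C$ be a contraction, and let $W_n$ be the $W$-mapping [2] of $G_0,\dots,G_n$ with weights $0<\rho_i\le b<1$. Under control conditions on the coefficients and on $\{S_n\}$, the sequence*

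$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nx_n+\delta_nS_nGx_n\tag{4}$$

*converges strongly to the point $x^*\in F$ satisfying*

$$\langle x^*-f(x^*),J(x^*-z)\rangle\le0,\qquad\forall z\in F.\tag{5}$$

Scheme (4) treats its constituent problems very unequally. The system enters with a weight bounded away from zero, whereas the influence of $G_k$ on $W_n$ is at most $\rho_0\cdots\rho_k\le b^{k+1}$. This suggests the following question.

*Which combinations of accuracies can be reached at a single point, and how many evaluations of each mapping does a given combination require?*

For one mapping, Halpern's iteration [3] gives an answer that does not involve the geometry of $X$.

**Theorem 2** (see [4, 5]). *Let $T:C\to C$ be nonexpansive, with a fixed point within distance $R$ of $z_0\in C$. Then the sequence*

$$z_j=\frac{2}{j+2}z_0+\frac{j}{j+2}Tz_{j-1},\qquad j\ge1,\tag{6}$$

*satisfies $\|z_j-Tz_j\|\le KR/j$ with an absolute constant $K$.*

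In Hilbert space the best constant and a matching lower bound are known [6, 7]. For several mappings, Kohlenbach [8] obtained rates for compositions of strongly nonexpansive mappings, and rates depending on the weights of a $W$-mapping are studied in [9].

The usual reduction to one mapping is Bruck's convex combination [10]. Apply Theorem 2 to $\sum_kw_k(I+T_k)/2$, with $w_k$ proportional to $1/\delta_X(\varepsilon_k)$. For $R=1$, Lemma 3 below then gives residuals $\varepsilon_k$ after $O(\sum_k1/\delta_X(\varepsilon_k))$ evaluations of *every* mapping. We have not found optimal bounds for the individual mappings in the literature.

In Section 3 we show that, for $R=1$ and $\varepsilon_0\le\dots\le\varepsilon_m\le2$, the numbers of evaluations

$$N_0\le\frac{8\varepsilon_1}{\varepsilon_0\,\delta_X(\varepsilon_1)},\qquad N_k\le\frac{2}{\delta_X(\varepsilon_k)}\quad(1\le k\le m)\tag{7}$$

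suffice in every uniformly convex space. In Section 4 we prove matching lower bounds for tolerances at most $1/80$ in the spaces listed in Corollary 15, which include all infinite-dimensional $L_p$ spaces with $1<p<\infty$. The lower bound for one mapping holds however many evaluations of the others are allowed.

In an infinite-dimensional Hilbert space, the answer is therefore

$$N_0\asymp\frac1{\varepsilon_0\varepsilon_1},\qquad N_k\asymp\frac1{\varepsilon_k^2}\quad(k\ge1).$$

Only the mapping with the smallest tolerance benefits from Theorem 2, and its gain is determined by the second smallest tolerance. The two coupled inequalities in (2) count as a single mapping.

The upper bound combines (6) with Krasnosel'skii's midpoint step [11] and a dyadic schedule. Counting different oracles separately is familiar from gradient sliding [12]. The lower bound uses the idea of a random chain that reveals one link per evaluation [13, 14]. The main work is to build such a chain from contractions in a non-Euclidean norm, with a loss per link of only about $(\varepsilon_0/\varepsilon_1)\delta_X(16\varepsilon_1)$.

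## 2. Preliminaries

The modulus (1) is nondecreasing, and $\delta_X(t)\le t/2$ for $t\le2$. Moreover,

$$\delta_X(st)\le s\,\delta_X(t),\qquad 0<s\le1.\tag{8}$$

To see this, write $u=\|u\|e$ with $\|e\|=1$, and replace $(u,v)$ in (1) by $((1-s)e+su,\,sv)$.

**Lemma 3.** *If $\|y-\bar x\|\le\|x-\bar x\|\le R$ and $\|x-y\|\ge\varepsilon>0$, then*

$$\Big\|\frac{x+y}2-\bar x\Big\|\le\|x-\bar x\|-R\,\delta_X(\varepsilon/R).$$

*Proof.* Put $d=\|x-\bar x\|>0$. By (1), the left side is at most $d-d\,\delta_X(\varepsilon/d)$. Now apply (8) with $s=d/R$. □

The next lemma is the argument of [4], stated in terms of the excursion of the iterates rather than the distance to a fixed point.

**Lemma 4.** *Let $T:C\to C$ be nonexpansive, let $\{z_j\}$ be given by (6), and let $M\ge1$. If $\|Tz_j-z_0\|\le D$ for $0\le j<M$, then*

$$\|z_{M-1}-Tz_{M-1}\|\le\frac{4D}{M+2}.$$

*Proof.* We have $\|z_1-z_0\|\le D/3$ and

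$$z_{j+1}-z_j=\frac{j+1}{j+3}(Tz_j-Tz_{j-1})+\frac{2}{(j+2)(j+3)}(Tz_{j-1}-z_0).$$

Induction gives $\|z_j-z_{j-1}\|\le 2jD/((j+1)(j+2))$ for $1\le j\le M$. Also, $\|z_M-Tz_{M-1}\|\le2D/(M+2)$. Adding this to the estimate for $j=M$ proves the lemma. □

**Lemma 5** (see [10] and [1, Lemmas 13 and 14]). *Let $X$ be uniformly convex with a uniformly Gâteaux differentiable norm. Let $T_0,T_1,\dots$ be nonexpansive self-mappings of $C$ with common fixed point set $F\neq\emptyset$, and let $f:C\to C$ be a contraction. Then $V=\sum_k2^{-k-1}T_k$ is nonexpansive and $\operatorname{Fix}(V)=F$. As $t\to0^+$, the solutions of $z_t=tf(z_t)+(1-t)Vz_t$ converge strongly to the point $x^*\in F$ satisfying (5).*

**Lemma 6** (see [15]). *Let $d_s\ge0$ satisfy $d_s\le(1-t_s)d_{s-1}+t_sc_s$, where $t_s\in[0,1]$, $\sum t_s=\infty$, and $\limsup c_s\le0$. Then $d_s\to0$.*

**Definition 7.** A *method* knows $C$ and an initial point $x_0\in C$. It repeatedly chooses an index $k$ and a point $x\in C$, receives $T_kx$, and finally returns a point of $C$. Each choice is an arbitrary Borel function of the previous answers. For a *randomized* method, the choices may also depend measurably on a random seed.

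A vector $(N_0,\dots,N_m)$ of nonnegative integers is a *sufficient budget* for $(\varepsilon_0,\dots,\varepsilon_m)$ in $X$ if, for every $C$ and $x_0$, some randomized method has the following properties.

(i) It evaluates $T_k$ at most $N_k$ times.

(ii) Whenever $T_0,\dots,T_m$ are nonexpansive self-mappings of $C$ with a common fixed point within distance one of $x_0$, it returns with probability at least $1/2$ a point $x$ such that $\|x-T_kx\|\le\varepsilon_k$ for all $k$.

A space $Z$ is *finitely representable* in $X$ if each finite-dimensional subspace of $Z$ embeds linearly in $X$ with distortion arbitrarily close to one. For infinite-dimensional $X$, put

$$\widehat\delta_X(t)=\inf_E\delta_E(t),\qquad 0<t\le2,\tag{9}$$

where $E$ ranges over the two-dimensional spaces such that $\ell_q(E)$ is finitely representable in $X$ for some $1\le q<\infty$.

**Lemma 8.** *Let $X$ be infinite-dimensional. Then the following hold.*

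(i) *If $X=\ell_q(Y)$ or $X=L_q([0,1];Y)$ with $1\le q<\infty$, then $\widehat\delta_X\le\delta_X$.*

(ii) *If $\ell_r$ is finitely representable in $X$, where $2\le r<\infty$, then $\widehat\delta_X(t)\le(t/2)^r$. This always applies with $r=2$.*

*Proof.* In case (i), $\ell_q(X)$ is isometric to $X$, so every plane in $X$ is admissible in (9). For (ii), take $E=\ell_r^2$, $v=(0,t/2)$, and $u=((1-(t/2)^r)^{1/r},0)$. The last assertion follows from Dvoretzky's theorem [16]. □

## 3. Scheduled Hybrid Mann Iterations and Their Convergence Criteria

In this section $X$ is uniformly convex. Let $T_0,\dots,T_m$, with $m\ge1$, be nonexpansive self-mappings of $C$. Fix tolerances $0<\varepsilon_0\le\dots\le\varepsilon_m$ and positive integer *periods* $h_1=1,h_2,\dots,h_m$, each dividing the next. Put $M=\lfloor4\varepsilon_1/\varepsilon_0\rfloor$.

The *scheduled iteration* starts from $x_1\in C$ and proceeds in rounds $t=1,2,\dots$. In round $t$, run (6) with $T=T_0$ and $z_0=x_t$, evaluating $T_0z_0,\dots,T_0z_{M-1}$. Put $y_t=z_{M-1}$, and evaluate $T_ky_t$ for those $k\ge1$ for which $h_k$ divides $t$. Then apply the first of the following rules that is applicable.

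(a) If $\|T_0z_j-x_t\|>\varepsilon_1$ for some $j<M$, take the least such $j$ and put $x_{t+1}=(x_t+T_0z_j)/2$. This is a *move of level $1$*.

(b) If $\|T_ky_t-y_t\|>\varepsilon_k$ for some $k\ge1$ evaluated in this round, take the least such $k$ and put $x_{t+1}=(y_t+T_ky_t)/2$. This is a *move of level $k$*.

(c) If $h_m$ divides $t$, stop and return $y_t$. Otherwise put $x_{t+1}=x_t$.

The order in which the mappings are evaluated is fixed in advance.

**Theorem 9.** *Suppose that $T_0,\dots,T_m$ have a common fixed point within distance $R>0$ of $x_1$. Let $L$ be a multiple of $h_m$ such that*

$$L\,\delta_X(\varepsilon_k/R)>h_k,\qquad1\le k\le m.\tag{10}$$

*Then the following hold.*

(I) *The scheduled iteration stops within $L$ rounds. It evaluates $T_0$ at most $ML$ times, and each $T_k$ with $k\ge1$ at most $L/h_k$ times.*

(II) *Its output $y$ satisfies $\|y-T_ky\|\le\varepsilon_k$ for $0\le k\le m$. Moreover, $\|y-\bar x\|\le\|x_1-\bar x\|$ for every common fixed point $\bar x$.*

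*Proof.* Let $\bar x$ be a common fixed point. Every point formed in round $t$ is obtained from $x_t$ by applying the mappings and taking convex combinations. Its distance to $\bar x$ is therefore at most $\|x_t-\bar x\|$. This proves the last assertion of (II).

In the stopping round, every $T_k$ is evaluated and neither (a) nor (b) applies. Thus the residuals for $k\ge1$ are within their tolerances. By Lemma 4,

$$\|y-T_0y\|\le\frac{4\varepsilon_1}{M+2}\le\varepsilon_0.$$

It remains to prove (I). Choose $\bar x$ with $\|x_1-\bar x\|\le R$, and suppose that the iteration does not stop within $L$ rounds. Since $h_m$ divides $L$, round $L$ contains a move. Let $t_1<\dots<t_s=L$ be the rounds up to $L$ that contain moves, and put $t_0=0$.

Both $x_t$ and $y_t$ are constant for $t_{i-1}<t\le t_i$. If the move in round $t_i$ has level $k$, then

$$t_i-t_{i-1}\le h_k,$$

because otherwise the same violation would have caused a move in round $t_i-h_k$. By Lemma 3 and (10), round $t_i$ decreases the distance to $\bar x$ by at least

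$$R\,\delta_X(\varepsilon_k/R)>\frac{Rh_k}{L}\ge\frac{R(t_i-t_{i-1})}{L}.$$

The total decrease exceeds $R$, which is impossible. □

**Corollary 10.** *In a uniformly convex space, for any $0<\varepsilon_0\le\dots\le\varepsilon_m\le2$ there is a sufficient budget satisfying (7). It is achieved by a deterministic method whose order of evaluations depends only on $\delta_X$ and the tolerances.*

*Proof.* Let $L_k$ be the least power of two exceeding $1/\delta_X(\varepsilon_k)$, so that $L_k\le2/\delta_X(\varepsilon_k)$. Apply Theorem 9 with $R=1$, $h_k=L_1/L_k$, and $L=L_1$. □

Condition (10) holds for all large $L$, so the iteration terminates even if $R$ is unknown. We use this to treat countable families.

**Theorem 11.** *Let $X$, $\{T_k\}_{k\ge0}$, $f$, and $x^*$ be as in Lemma 5. Let $\alpha_s\in[0,1]$ satisfy $\alpha_s\to0$ and $\sum\alpha_s=\infty$. Given $u_0\in C$, let $u_s$ be the output of the scheduled iteration for $T_0,\dots,T_{m_s}$, with tolerances $\varepsilon_k^{(s)}$, started from*

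$$v_s=\alpha_sf(u_{s-1})+(1-\alpha_s)u_{s-1},\qquad s\ge1.\tag{11}$$

*Then the following hold.*

(I) *If $m_s\to\infty$ and $\varepsilon_k^{(s)}\to0$ for each $k$, then $u_s\to x^*$.*

(II) *Suppose that $X$ is $r$-uniformly convex. Let $0<b\le1/r$ and $a=1-(r-1)b$, and let $1=\beta_1\le\beta_2\le\cdots$ satisfy $\sum\beta_k^{-r}<\infty$. The numbers $m_s$, the tolerances, and the periods can be chosen, depending only on $r$, $b$, and $\{\beta_k\}$, so that (I) applies and*

$$\|\hat x_n-T_0\hat x_n\|\le Kn^{-a},\qquad\|\hat x_n-T_k\hat x_n\|\le K\beta_kn^{-b}\quad(k,n\ge1).\tag{12}$$

*Here $\hat x_n$ is the last $u_s$ available after a total of $n$ evaluations of the mappings $T_k$, and $K$ is independent of $k$ and $n$.*

*Proof.* Let $\rho<1$ be a Lipschitz constant of $f$. Choose $R>0$ with

$$R\ge\max\Big\{\|u_0-x^*\|,\ \frac{\|f(x^*)-x^*\|}{1-\rho}\Big\}.$$

Theorem 9 and induction give $\|u_s-x^*\|\le\|v_s-x^*\|\le R$. In particular, every residual at $u_s$ is at most $2R$.

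Part (I) follows by the usual viscosity argument. Dominated convergence gives $\|u_s-Vu_s\|\to0$, and hence $\|v_s-Vv_s\|\to0$. Pairing the identity

$$v_s-z_t=t(v_s-f(z_t))+(1-t)(v_s-Vz_t)$$

with $J(v_s-z_t)$, we obtain

$$\langle f(z_t)-z_t,J(v_s-z_t)\rangle\le t^{-1}\|v_s-Vv_s\|\,\|v_s-z_t\|.$$

Let $s\to\infty$ and then $t\to0$. Since $J$ is norm-to-weak\* uniformly continuous on bounded sets, the numbers $c_s=\langle f(x^*)-x^*,J(v_s-x^*)\rangle$ satisfy $\limsup c_s\le0$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ yields

$$\|u_s-x^*\|^2\le\|v_s-x^*\|^2\le(1-(1-\rho)\alpha_s)\|u_{s-1}-x^*\|^2+2\alpha_sc_s.$$

Lemma 6 now proves (I).

For (II), let $\delta_X(t)\ge ct^r$. Note that $a\ge b$, and put

$$\varepsilon_0^{(s)}=2^{-sa},\qquad\varepsilon_k^{(s)}=\beta_k2^{-sb},\qquad m_s=\max\{k:\beta_k\le2^{sb}\}.$$

Let $h_k$ be the largest power of two not exceeding $\beta_k^r$. The least multiple $L$ of $h_{m_s}$ that exceeds $R^r2^{sbr}/c$ satisfies (10), and $L\le(1+R^r/c)2^{sbr}$. Since $br+a-b=1$, stage $s$ uses at most

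$$L\Big(4\cdot2^{s(a-b)}+2\sum_k\beta_k^{-r}\Big)\le K_02^s$$

evaluations, with $K_0$ independent of $s$. If $\hat x_n=u_s$, then stage $s+1$ is unfinished, so $n<4K_02^s$.

For $k>m_s$ we have $\varepsilon_k^{(s)}>1$. Consequently,

$$\|u_s-T_ku_s\|\le\max\{1,2R\}\,\varepsilon_k^{(s)}$$

for all $k\ge0$, and this also holds for $s=0$. Substituting $2^{-s}<4K_0/n$ gives (12). □

**Corollary 12.** *Let $X$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $\Pi_C$ be a sunny nonexpansive retraction onto $C$. Suppose that the $A_i$ are accretive, that $G$, $G_i$, and $S_i$ are nonexpansive, and that the set (3) is nonempty. Then Theorem 11 applies to problem (3), with any one of these mappings in the role of $T_0$.*

*In particular, suppose that $X$ is $r$-uniformly convex and $0<b\le1/r$. There is an iteration converging strongly to the solution of (5) for which, after $n$ evaluations, the residual of GSVI (2) is $O(n^{-1+(r-1)b})$ and each other residual is $O(n^{-b})$.*

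*Proof.* Enumerate $G,G_0,S_0,G_1,S_1,\dots$ with the chosen mapping first. Their common fixed point set is (3), by [1, Lemma 21]. □

*Remark 13.* These results compare with earlier ones as follows.

(i) Corollary 12 covers both classes of spaces and operators in [1], by Lemmas 22, 23, 26, and 27 there. It needs no convergence or summability assumption on $\{S_i\}$, and it supplies residual rates. Unlike (4), the iteration tests norms to select its next step.

(ii) The bounds (7) do not depend on $m$. For $k\ge1$, the bound for $T_k$ does not depend on the other tolerances either.

(iii) The ratio $\varepsilon_1/\varepsilon_0$ enters (7) linearly and without logarithms.

## 4. Lower Bounds and Optimality Criteria

All our lower bounds come from the following statement about two mappings. The number $N'$ in it is arbitrary.

**Theorem 14.** *Let $E$ be two-dimensional, let $1\le q<\infty$, and suppose that $\ell_q(E)$ is finitely representable in $X$. Let $0<\varepsilon\le\varepsilon'\le1/80$ and $\theta>0$, and let $N,N'$ be nonnegative integers with*

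$$4N\varepsilon\,\delta_E(16\varepsilon')\le\varepsilon'.\tag{13}$$

*Then there are a compact convex set $C\subset X$ containing $0$ and a finitely valued random pair of contractions $T,T':C\to C$ with the following properties.*

(I) *The mappings $T$ and $T'$ always have a common fixed point of norm at most one.*

(II) *For every method making at most $N$ evaluations of $T$ and $N'$ evaluations of $T'$, the probability that its output satisfies*

$$\|x-Tx\|\le\varepsilon,\qquad\|x-T'x\|\le\varepsilon'\tag{14}$$

*is at most $\theta$.*

*Proof.* Put

$$\Delta=\delta_E(16\varepsilon')\le\frac1{10},\qquad w=\frac{\varepsilon}{\varepsilon'},\qquad h=\lceil1/w\rceil.$$

Condition (13) holds for $N=1$, so we may assume that $N,N'\ge1$. By compactness, there are $u,v\in E$ with

$$\|u\pm v\|\le1,\qquad\|u\|=1-\Delta,\qquad\|v\|\ge8\varepsilon'.\tag{15}$$

The common fixed point will consist of copies of $u$ with random signs. Where the method has not learned these signs, $T$ will push averages toward $v$, while $T'$ will require them to be near zero.

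*Step 1. Parameters.* Put $\gamma=1-1/(2(N+h))$. Bernoulli's inequality gives $\gamma^{N+h}>1/2$. Choose $H$ so large that the weights $\omega_j=\gamma^{qj}/\sum_{i=1}^H\gamma^{qi}$ satisfy

$$\Big(\sum_{j=N+h+1}^H\omega_j\Big)^{1/q}\ge\frac12.\tag{16}$$

By (13) and $wh\le2$, we have $2(N+h)w\Delta\le1/2+4\Delta\le1-\Delta$. Hence

$$1-w+\frac{w}{1-\Delta}\le1+\frac1{2(N+h)}<\frac1\gamma.$$

We can therefore choose $\eta\in(0,1/2)$ such that

$$\ell:=(1-w)(1+\eta)+\frac{w}{\|u\|-\eta}<\frac1\gamma.\tag{17}$$

Put $t_0=\frac12e^{-1/\eta}\le\eta$ and $n=(N+1)(N'+1)$. Choose successively an integer $K\ge8n/t_0$, a number $0<\tau\le t_0/2$, and an integer $d\ge1$ such that

$$\Big(1-\frac1{2K}\Big)^{1/q}\frac{\|u\|}{\|u\|-\tau}<1,\qquad\frac{2nHK}{\tau\sqrt d}\le\theta.\tag{18}$$

*Step 2. One block.* An Auerbach basis of $E$ provides functionals $\varphi_1,\varphi_2$ with

$$\max_\nu|\varphi_\nu(y)|\le\|y\|\le|\varphi_1(y)|+|\varphi_2(y)|,\qquad y\in E.$$

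The symmetric convex set $D_E=\{y:\max_\nu|\varphi_\nu(y)|\le1\}$ contains the unit ball and lies in the ball of radius two.

Let $\Omega=\{1,\dots,K\}\times\{1,\dots,d\}\times\{-1,1\}$. The *cell* $\Omega_i$ consists of the points with first coordinate $i$. Give it probability $\pi_i$ proportional to $2K-i$, spread uniformly over the cell. Then

$$\pi_i\le\frac2K,\qquad\frac{\pi_i}{\pi_{i-1}}\le1-\frac1{2K}\quad(i\ge2).\tag{19}$$

Let $D\subset L_q(\Omega;E)$ consist of the functions with values in $D_E$. We identify elements of $E$ with constant functions.

A *sign* is a function $\sigma:\Omega\to\{-1,1\}$ that is odd in the last coordinate. For $x\in L_q(\Omega;E)$, write $[x,\sigma]=\int\sigma x$, and let $[x,\sigma]_i$ be the average of $\sigma x$ over $\Omega_i$.

The function $\int x+\sigma[x,\sigma]$ is the conditional expectation of $x$ given $\sigma$. Replacing the factor $\sigma$ in front by $\pm\sigma'$, for another sign $\sigma'$, does not change its distribution. By convexity,

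$$\Big\|\int x+c\,\sigma'[x,\sigma]\Big\|\le\|x\|,\qquad|c|\le1.\tag{20}$$

For the same reason, the function on the left belongs to $D$ whenever $x$ does.

*Step 3. Links.* For $t>0$, $y\in E$, and $0<\zeta<1/2$, define

$$\psi(t)=\min\{1,(1+\eta\ln2t)^+\},\qquad\chi_\zeta(y)=\Big(1-\frac{\|y-u\|}{\|u\|-\zeta}\Big)^+,$$

and put $\psi(0)=0$. Thus $\psi=0$ on $[0,t_0]$ and $\psi=1$ on $[1/2,\infty)$. Also, $\chi_\zeta(u)=1$, and $\chi_\zeta(y)=0$ when $\|y\|\le\zeta$.

For signs $\sigma,\sigma'$ and $x\in D$, put $y=[x,\sigma]$ and

$$\Lambda_{\sigma,\sigma'}x=(1-w)\Big(\int x+\psi(\|y\|)\,\sigma'y\Big)+w\big(v+\chi_\eta(y)(\sigma'u-v)\big).\tag{21}$$

Both brackets belong to $D$, so $\Lambda_{\sigma,\sigma'}$ maps $D$ into itself. It sends $\sigma u$ to $\sigma'u$, and

$$\Lambda_{\sigma,\sigma'}x=(1-w)\int x+wv\qquad\text{if }\|[x,\sigma]\|\le t_0.\tag{22}$$

We claim that $\Lambda_{\sigma,\sigma'}$ is $\ell$-Lipschitz. Let $x,x'\in D$, and assume by symmetry that $y'=[x',\sigma]$ satisfies $\|y'\|\le\|y\|$. Then

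$$\psi(\|y\|)y-\psi(\|y'\|)y'=\psi(\|y\|)(y-y')+\big(\psi(\|y\|)-\psi(\|y'\|)\big)y'.$$

The last term vanishes if $y'=0$. Otherwise its norm is at most

$$\eta\|y'\|\ln\frac{\|y\|}{\|y'\|}\le\eta\|y-y'\|\le\eta\|x-x'\|.$$

Applying (20) to $x-x'$, we see that the first bracket in (21) is $(1+\eta)$-Lipschitz. By (15), $\|\sigma'u-v\|\le1$, so the second bracket is $1/(\|u\|-\eta)$-Lipschitz. This proves the claim.

We need two more self-mappings of $D$:

$$(Px)(i,l,e)=-x(i,l,-e),\qquad Q_\sigma x=\begin{cases}\sigma u&\text{on }\Omega_1,\\ \chi_\tau([x,\sigma]_{i-1})\,\sigma u&\text{on }\Omega_i,\ i\ge2.\end{cases}$$

Both fix $\sigma u$, and $P$ is an isometry. By (19) and Jensen's inequality,

$$\begin{aligned}\|Q_\sigma x-Q_\sigma x'\|^q&\le\Big(\frac{\|u\|}{\|u\|-\tau}\Big)^q\sum_{i\ge2}\pi_i\|[x-x',\sigma]_{i-1}\|^q\\&\le\Big(\frac{\|u\|}{\|u\|-\tau}\Big)^q\Big(1-\frac1{2K}\Big)\|x-x'\|^q.\end{aligned}$$

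Hence $Q_\sigma$ is a contraction, by (18).

*Step 4. The random pair.* Let $Z=L_q(\Omega;E)^H$, with norm given by $\|x\|^q=\sum_j\omega_j\|x_j\|^q$. This space is isometric to a finite $\ell_q$-sum of copies of $E$.

Choose independent, uniformly distributed signs $\sigma_1,\dots,\sigma_H$. Put $\lambda=\varepsilon'/40$, and define self-mappings of $D^H$ by

$$\begin{aligned}(Tx)_1&=\sigma_1u,\qquad(Tx)_j=\Lambda_{\sigma_{j-1},\sigma_j}x_{j-1}\quad(j\ge2),\\(T'x)_j&=(1-\lambda)Px_j+\lambda Q_{\sigma_j}x_j.\end{aligned}\tag{23}$$

Both fix $(\sigma_ju)_{j\le H}$, which has norm $\|u\|\le1$. Since $\omega_j=\gamma^q\omega_{j-1}$, the mapping $T$ is $\gamma\ell$-Lipschitz. By (17) and Step 3, $T$ and $T'$ have a common Lipschitz constant $\ell_0<1$ that does not depend on the signs.

Choose $1<\kappa\le11/10$ with $\kappa\ell_0<1$. By finite representability, there is a linear $U:Z\to X$ with $\kappa^{-1}\|x\|\le\|Ux\|\le\|x\|$. On $C=U(D^H)$, the mappings $UTU^{-1}$ and $UT'U^{-1}$ are contractions satisfying (I).

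We continue to work in $Z$, and let $P$ act on each block. The diameter of $D^H$ is at most four, so $\|T'x-Px\|\le4\lambda=\varepsilon'/10$. Thus (14) in $X$ implies, for the corresponding point of $Z$,

$$\|x-Tx\|\le\frac{11}{10}\varepsilon,\qquad\|x-Px\|\le\frac{12}{10}\varepsilon'.\tag{24}$$

*Step 5. What a method can learn.* By conditioning on the seed, we may assume that the method is deterministic. After inserting dummy calls, we may also assume that it repeats $N+1$ times the pattern of $N'$ calls to $T'$ followed by one call to $T$, and that the very last call is made at its output. There are $n$ calls in all.

Let $j(t)$ be the number of calls to $T$ among the first $t$ calls. Write $(j,i)$ for cell $i$ of block $j$, and put

$$I_t=\{(j,i):j\le j(t)\text{ or }i\le t\},\qquad 0\le t\le n.$$

Call a point $x$ *$t$-blind* if $\|[x_j,\sigma_j]_i\|\le\tau$ for all $(j,i)\notin I_t$.

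Suppose that call $t$ is made at a $(t-1)$-blind point $x$. We show that the answer is given by a formula involving only $x$ and the signs on the cells of $I_t$.

First consider a call to $T$. The components with $j\le j(t)$ involve only signs on $I_t$. If $j>j(t)$, then $j-1>j(t-1)$, and (19) gives

$$\|[x_{j-1},\sigma_{j-1}]\|\le2\sum_{i<t}\pi_i+\tau\le\frac{4n}K+\tau\le t_0.$$

By (22),

$$(Tx)_j=(1-w)\int x_{j-1}+wv,\qquad j>j(t).\tag{25}$$

Now consider a call to $T'$. On a cell $(j,i)\in I_t$, the value of $Q_{\sigma_j}x_j$ involves only the signs on that cell and on its predecessor, if there is one. These cells belong to $I_t$. If $(j,i)\notin I_t$, then $i\ge2$ and $(j,i-1)\notin I_{t-1}$, so $Q_{\sigma_j}x_j$ vanishes on $\Omega_i$.

Define an auxiliary run by answering every call with these formulas, whether or not the point is blind. The answers belong to $D^H$. In this run, the point $x$ of call $t$ depends only on the signs on $I_{t-1}$. Conditionally on those signs, for $(j,i)\notin I_{t-1}$ we have

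$$[x_j,\sigma_j]_i=\frac1d\sum_{l=1}^d\sigma_j(i,l,1)\,\frac{x_j(i,l,1)-x_j(i,l,-1)}2.$$

This is an average of $d$ fixed vectors of $D_E$ with independent symmetric signs. Each of its two coordinates $\varphi_\nu$ has second moment at most $1/d$, so its expected norm is at most $2/\sqrt d$.

Apply Markov's inequality and a union bound over the $n$ calls and the $HK$ cells. By (18), with probability at least $1-\theta$, call $t$ of the auxiliary run is $(t-1)$-blind for every $t\le n$. On this event, induction on $t$ shows that the true run coincides with the auxiliary run. In particular, the output $x$ satisfies (25) for all $j\ge N+2$.

*Step 6. The two residuals.* For such an output, put

$$\xi_j=\int x_j,\qquad e_j=\int(x-Tx)_j.$$

For a sequence in $E$, write $|\xi|=(\sum_j\omega_j\|\xi_j\|^q)^{1/q}$. Since $\int(x_j-Px_j)=2\xi_j$, we have

$$2|\xi|\le\|x-Px\|,\qquad|e|\le\|x-Tx\|.$$

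By (25), $\xi_j=(1-w)\xi_{j-1}+wv+e_j$ for $j\ge N+2$. Iterating $h$ times gives, for $j>N+h$,

$$\big(1-(1-w)^h\big)v=\xi_j-(1-w)^h\xi_{j-h}-\sum_{l=0}^{h-1}(1-w)^le_{j-l}.$$

Take the weighted norm over $N+h<j\le H$. The weights decrease, so shifting a sequence to the right does not increase its norm. Moreover, $(1-w)^h\le\exp(-1)<3/8$. By (15) and (16),

$$\frac52\varepsilon'=\frac58\cdot8\varepsilon'\cdot\frac12\le2|\xi|+\frac{|e|}w\le\|x-Px\|+\frac{\varepsilon'}{\varepsilon}\|x-Tx\|.$$

Under (24), the right side would be at most $\frac{23}{10}\varepsilon'$. Hence (14) fails with probability at least $1-\theta$. □

**Corollary 15.** *Let $X$ be an infinite-dimensional Banach space, let $m\ge1$, and let $0<\varepsilon_0\le\dots\le\varepsilon_m\le1/80$. Every sufficient budget satisfies*

$$N_0\ge\frac{\varepsilon_1}{4\varepsilon_0\,\widehat\delta_X(16\varepsilon_1)},\qquad N_k\ge\frac1{4\,\widehat\delta_X(16\varepsilon_k)}\quad(1\le k\le m).\tag{26}$$

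*A zero denominator means that no sufficient budget exists. In particular, the following hold.*

(I) *If $X=\ell_q(Y)$ or $X=L_q([0,1];Y)$ with $1\le q<\infty$, then (26) holds with $\delta_X$ in place of $\widehat\delta_X$. Thus sufficient budgets exist for all tolerances if and only if $X$ is uniformly convex. In that case every bound in (7) is optimal up to absolute constants inside and outside $\delta_X$.*

(II) *Suppose that $X$ is $r$-uniformly convex and that $\ell_r$ is finitely representable in $X$. The latter condition is automatic for $r=2$. Then the optimal orders are*

$$N_0\asymp\varepsilon_0^{-1}\varepsilon_1^{1-r},\qquad N_k\asymp\varepsilon_k^{-r}\quad(k\ge1),$$

*with constants depending only on $X$ and $r$, and one method attains all of them.*

*Proof.* Suppose that the first inequality in (26) fails. Then (13) holds for some admissible $E$ with $N=N_0$, $\varepsilon=\varepsilon_0$, and $\varepsilon'=\varepsilon_1$. Apply Theorem 14 with $N'=N_1$ and $\theta=1/4$. Take $x_0=0$, $T_0=T$, and $T_1=T'$, and let the other mappings be the identity. Averaging the success probability over the random pair contradicts Definition 7.

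For $k\ge1$, argue in the same way with $T_k=T$, $T_0=T'$, $N=N_k$, $N'=N_0$, and $\varepsilon=\varepsilon'=\varepsilon_k$. This is legitimate because $\varepsilon_0\le\varepsilon_k$.

Assertions (I) and (II) follow from Lemma 8 and Corollary 10. □

The next corollary is the only result here that uses the recent preprint [17].

**Corollary 16.** *A Banach space $X$ is superreflexive if and only if, under some equivalent norm, the tolerances $(1/80,1/80)$ have a sufficient budget.*

*Proof.* A superreflexive space has an equivalent uniformly convex norm [18], so Corollary 10 applies.

If $X$ is not superreflexive, then [17, Proposition 2.8] states that $\ell_q(E)$ is finitely representable in $X$ for some finite $q\ge1$, where $E$ is the plane with norm $\max\{|s|,|t|,|s-t|\}$. The unit sphere of $E$ contains the segment from $(1,0)$ to $(1,1)$, so $\delta_E(1)=0$. By (26), no sufficient budget exists. The same argument applies to every equivalent norm. □

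Finally, we consider methods that run indefinitely on a countable family and produce a point $x_n$ after at most $n$ evaluations in total.

**Theorem 17.** *Let $X=\ell_p$ or $X=L_p[0,1]$ with $1<p<\infty$, and put $r=\max\{p,2\}$. For positive numbers $a_0,a_1,\dots$, the following are equivalent.*

(i) *For all $i\ne j$,*

$$\max\{a_i,a_j\}+(r-1)\min\{a_i,a_j\}\le1.\tag{27}$$

(ii) *For every nonempty closed convex $C\subset X$, there is a deterministic method with the following property. For all nonexpansive $T_0,T_1,\dots:C\to C$ with a common fixed point, $\{x_n\}$ converges strongly to a common fixed point and*

$$\|x_n-T_kx_n\|=O(n^{-a_k})\qquad\text{for every }k.\tag{28}$$

(iii) *For $C=X$, there is a randomized method that, on each such family, satisfies (28) with positive probability.*

*The constants in (28) may depend on $k$, on the family, and on the seed.*

*Proof.* Assume (i). At most one exponent exceeds $1/r$. If there is one, relabel it as $a_0$ and put $b=\sup_{k\ge1}a_k$. Otherwise put $b=1/r$. In both cases,

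$$0<b\le1/r,\qquad a_0\le1-(r-1)b,\qquad a_k\le b\quad(k\ge1).$$

The space $X$ is uniformly smooth and is $r$-uniformly convex [19]. Theorem 11, with $f$ constant, $\alpha_s=1/s$, and $\beta_k=k$, gives (ii). Clearly (ii) implies (iii).

Now suppose that (27) fails for a pair with $a_i\ge a_j$. Choose $0<b\le a$ such that $a<a_i$, $b<a_j$, and $a+(r-1)b>1$.

For $E=\ell_p^2$ we have $\delta_E(t)\le(t/2)^r$ on $(0,2]$. For $p\ge2$ this was shown in Lemma 8. For $p<2$ it follows from Nordlander's inequality $\delta_E(t)\le1-\sqrt{1-t^2/4}$ [20]. Hence, for all $s$ from some $s_0\ge2$ onward, Theorem 14 applies with

$$q=p,\qquad N=N'=2^s,\qquad\varepsilon=2^{-sa},\qquad\varepsilon'=2^{-sb},\qquad\theta=2^{-s}.$$

In its proof, take the coordinate functionals for $\varphi_1,\varphi_2$, and let $U$ be the isometry that rescales coordinates. The resulting set $C_s$ is a box in a finite-dimensional $\ell_p$ space, and it lies in the ball of radius two.

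Scale $C_s$ and its random pair by $s^{-2}$. Place the boxes on disjoint sets of coordinates of $\ell_p$, and choose the pairs independently. The product $C_\infty$ of these boxes is a closed convex subset of $\ell_p$. The product mappings $T,T'$ are nonexpansive on it and have a common fixed point.

There is a nonexpansive retraction $\Pi:X\to C_\infty$. Indeed, $\ell_p$ is isometric to the range of a norm-one projection on $X$, and this projection can be followed by coordinatewise truncation. Put $T_i=T\Pi$ and $T_j=T'\Pi$, and let all other mappings be the identity. Since $\Pi$ fixes $T\Pi x$,

$$\|x-T_ix\|\ge\|\Pi x-T\Pi x\|,$$

and likewise for $T_j$.

Consider any method, and condition on its seed and on all pairs except the $s$th. Each call can then be simulated with at most one call to the $s$th pair. By Theorem 14, with probability at least $1-2^{-s}$, the point $x=x_{2^s}$ satisfies

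$$\|x-T_ix\|>s^{-2}2^{-sa}\qquad\text{or}\qquad\|x-T_jx\|>s^{-2}2^{-sb}.$$

By the Borel–Cantelli lemma, this holds almost surely for all large $s$. That is incompatible with (28), because $a<a_i$ and $b<a_j$. Fubini's theorem gives a single family on which (28) fails for almost every seed. Thus (iii) fails. □

*Remark 18.* We close with the scope of these results.

(i) In $\ell_2$, condition (27) reads $a_i+a_j\le1$. The rate $1/n$ of Theorem 2 is therefore lost as soon as any polynomial rate is required for one further mapping.

(ii) The lower bounds already occur for variational inequalities. In a Hilbert space, if $T:C\to C$ is nonexpansive, then $A=I-T$ is $\frac12$-inverse strongly monotone and $\Pi_C(I-A)=T$. Likewise, $B_1=I-T$, $B_2=0$, and $\mu_1=1$ give $G=T$. We do not claim optimality within the smaller class of inverse strongly accretive operators on $L_p$ for $p>2$.

(iii) Suppose that the order of evaluations is prescribed independently of $C$ and of the mappings, as in (4) and Corollary 10. Then the bounds (26) add, so in the spaces of Corollary 15(I) and (II) the sum of the bounds (7) is the optimal total, in the same sense. We do not claim this for the total when the order is adaptive and $m$ is large.

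(iv) Uniform convexity in [1] replaces the uniform smoothness assumed in earlier work on a single mapping. For uniform evaluation bounds, smoothness alone is not enough. If $E$ is a smooth plane whose unit sphere contains a segment, then $\ell_2(E)$ is uniformly smooth, yet by Corollary 15 it has no sufficient budget for small tolerances.

(v) In a general uniformly convex space, $\widehat\delta_X$ may be much larger than $\delta_X$. We have not determined the optimal budgets in that case.
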